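# Pass and Space Bounds for 2-Norm Approximate Matrix Multiplication with Streamed Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Drineas and Kannan approximated the product of two $n\times n$ matrices $A,B$ with entries in $[-1,1]$ to 2-norm error $O(n^{3/2}/\sqrt s)$, using $s$ samples per entry and keeping both matrices in RAM. They asked whether linear space suffices. We answer this question up to polylogarithmic factors, for algorithms that make sequential passes over the input and write each output entry once to a write-only tape. Linear space means $\tilde O(sn)$ bits.

If the input entries come in arbitrary order, $r$ passes require $\Omega(n\sqrt{ns}/r)$ bits. We match this for $2\le r\le\sqrt{n/s}$, and linear space takes $\tilde\Theta(\sqrt{n/s})$ passes. If each column of $A$ comes together with the corresponding row of $B$, two passes suffice. For that order, and $s$ above an absolute constant, the optimal space is $\tilde\Theta(n\min(s^2,\sqrt{ns}))$ for one pass and $\tilde\Theta(\min(ns/\sqrt r,\,n^2/r))$ for $2\le r\le n^2$ passes. We also prove lower bounds for deterministic algorithms and for row-by-row output.

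## 1 Introduction

A large document-term matrix can be laid out on disk document by document, or term by term. Suppose that we want to approximate all document-document inner products in a few scans, with much less RAM than the answer occupies. We will see that the layout changes the required space by a polynomial factor.

We write $|X|_2$, $\|X\|_F$ and $\|X\|_*$ for the 2-norm, the Frobenius norm and the sum of the singular values of $X$. The letters $c,C$ denote positive absolute constants that may change from line to line. A tilde hides factors polynomial in $\log n$. Throughout, $n$ is a sufficiently large power of two, and $A,B$ are $n\times n$ matrices with entries in $[-1,1]$, given to $O(\log n)$ bits. For an integer $1\le s\le n$, put

$$\Delta=\frac{n^{3/2}}{\sqrt s}=\frac{n^2}{\sqrt{ns}}.$$

Drineas and Kannan [7] gave two algorithms for approximating $AB$. The first makes two passes, stores $O(sn)$ numbers and sends its answer to a write-only tape. Its error bound is $O(n^2/\sqrt s)$. The second samples afresh for every entry and, under a restriction on $s$, has 2-norm error $O(\Delta)$. It keeps the whole input in RAM. Their paper ends by asking for the second error bound in linear space. Exact multiplication, $s$ rows at a time, already works in this space with $O(n/s)$ passes, so the issue is the number of passes.

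In our model an algorithm makes $r\le n^2$ passes over a list of the indexed entries of $A$ and $B$, with $S\ge\log_2 n$ bits of RAM. At any moment it may write a triple $(i,j,P_{ij})$ to a tape that it cannot read. A run *succeeds* if it writes each position exactly once and $|P-AB|_2\le\Delta$. The algorithm is *accurate* if it succeeds with probability at least $2/3$ on every input. The lower bounds allow unlimited computation and free access to random bits.

**Theorem 1** *If the list gives all of $A$ before all of $B$, every accurate algorithm has*

$$rS=\Omega(n\sqrt{ns}).$$

*For every $r\ge2$ there is an algorithm that is accurate for every order of the list and has $S=\tilde O(n\sqrt{ns}/r+ns)$.*

Thus, for the unordered lists allowed in [7], linear space takes $\tilde\Theta(\sqrt{n/s})$ passes. In particular, for constant $s$, no algorithm has both the resources of their first algorithm and the accuracy of their second.

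Call the order *paired* if the list consists of $n$ pieces, the $t$-th containing column $t$ of $A$ and row $t$ of $B$. Note that $AB$ is the upper right block of $ZZ^T$, where

$$Z=\begin{bmatrix}A\\B^T\end{bmatrix}. \tag{1}$$

Reading $Z$ by rows gives the hard order of Theorem 1. Reading it by columns gives a paired order.

**Theorem 2** *For paired order there are accurate algorithms with*

$$S=\tilde O\big(n\min(s^2,\sqrt{ns})\big)\ \text{ if } r=1,\qquad S=\tilde O\Big(\min\Big(\frac{ns}{\sqrt r},\frac{n^2}{r}\Big)\Big)\ \text{ if } r\ge2.$$

*The two-pass algorithm takes $\tilde O(sn^2)$ time. There is an absolute constant $s_0$ such that, for $s\ge s_0$, every accurate algorithm for paired order has*

$$S=\Omega\big(n\min(s^2,\sqrt{ns})\big)\ \text{ if } r=1,\qquad S=\Omega\Big(\min\Big(\frac{ns}{\sqrt r\log n},\frac{n^2}{r}\Big)\Big)\ \text{ if } r\ge2.$$

The algorithms maintain a low-rank sketch. Whenever a part of the sketch is about to be discarded, they use it to write a few random diagonals of $P$. The next theorem shows what happens without the scattered writing or without the randomness.

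**Theorem 3** *Consider an accurate algorithm for paired order.*

1. *If it writes $P$ row by row, $s\ge s_0$ and $r\le n/2$, then $S=\Omega(\min(n\sqrt{ns/r},\,n^2/r))$.*
2. *If it is deterministic, then $rS=\Omega(n\sqrt{ns}/\log^2n)$.*

For $s\ge s_0$, the number of passes needed with $\tilde O(sn)$ bits is therefore as follows.

| | output in any order | output row by row |
|---|---|---|
| paired input | at most $2$ | $\tilde\Theta(n/s)$ |
| input in any order | $\tilde\Theta(\sqrt{n/s})$ | $\tilde\Theta(n/s)$ |

The closest earlier algorithms are Frequent Directions [13, 9] and its versions for products [21, 16, 14]. In paired order they achieve error $O(n^2/\ell)$ with $O(n\ell)$ numbers, so error $\Delta$ costs $O(n\sqrt{ns})$ numbers. These sketches are proved space optimal in [9, 14] by counting the bits of the stored answer. Such a count does not bound the RAM when the answer leaves during the pass. Indeed, our two-pass algorithm uses less space by a factor $\tilde\Omega(\sqrt{n/s})$. The lower bound of Clarkson and Woodruff [6] concerns one pass and the Frobenius norm, again with the answer produced at the end.

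Lower bounds that allow streamed output are known for exact products [1, 4, 12], and general protocols whose output is split between the players are studied in [8]. We know of no earlier bounds of this kind for the passes needed to reach 2-norm error $\Delta$. Part 2 of Theorem 3 is close to the deterministic communication bound of Huang, Lin, Zhang and Zhang [11] for covariance sketches. Our addition there is the treatment of the output tape.

## 2 The lower bound for arbitrary order

In each lower bound we cut the list into consecutive pieces. The reading of one piece in one pass is a *phase*, and output produced between phases is assigned to an adjacent phase. Once the random bits are fixed, the output and the final state of a phase depend only on its piece and its initial state. The *density* of a set of sign matrices is its probability under the uniform distribution.

We use two standard facts.

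**(A)** (Talagrand; see [18, Theorem 2.1.13].) If $x$ has independent coordinates in $[-1,1]$ and $f$ is convex and $L$-Lipschitz, then $\mathrm{Prob}(|f(x)-Ef(x)|\ge t)\le Ce^{-ct^2/L^2}$.

**(B)** [20, Theorem 4.4.5] If a $j\times k$ matrix $U$ has independent mean-zero entries in $[-1,1]$, then $|U|_2\le C(\sqrt j+\sqrt k+t)$ with probability at least $1-2e^{-t^2}$.

**Lemma 1** *There is an absolute constant $0<a\le1$ such that, for $k\le n$ and independent uniform $X,X',Y,Y'\in\{\pm1\}^{n\times k}$,*

$$\mathrm{Prob}\big(|(X-X')(Y-Y')^T|_2\le an\big)\le Ce^{-cnk}.$$

**Proof:** Put $U=(X-X')/2$, $V=(Y-Y')/2$ and $f(U,V)=\|UV^T\|_*$. Then $f\le\|U\|_F\|V\|_F\le nk$. By (B), $E|UV^T|_2^2\le Cn^2$. Hence

$$\frac{n^2k}{4}=E\|UV^T\|_F^2\le E\big(f\cdot|UV^T|_2\big)\le\sqrt{nk\,Ef}\cdot\sqrt{Cn^2},$$

so $Ef\ge ank$ for an absolute constant $0<a\le1$.

For each possible $U$, the function $V\mapsto f(U,V)$ is convex and $\sqrt{nk}$-Lipschitz. So is $U\mapsto E_Vf(U,V)$. Applying (A) to both, we get $f\ge ank/3$ except with probability $Ce^{-cnk}$. The rank of $UV^T$ is at most $k$, so in that case $|4UV^T|_2\ge4f/k>an$. $\diamond$

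**Proof of the lower bound in Theorem 1:** Let $k$ be the largest power of two not exceeding $a\sqrt{ns}/4$. For independent uniform $X,Y\in\{\pm1\}^{n\times k}$, take

$$A=[X\ \cdots\ X],\qquad B=[Y\ \cdots\ Y]^T,\qquad AB=\frac nkXY^T.$$

Fix the random bits so that at least $2/3$ of the pairs $(X,Y)$ succeed. Cut the list between $A$ and $B$. There is a set $\mathcal G$ of successful pairs, of density $\mu\ge\frac23\,2^{-2rS}$, on which the initial states of all $2r$ phases are constant. On $\mathcal G$ the output has the form

$$P=P_1(X)+P_2(Y),$$

where $P_1$ is written while reading $A$ and $P_2$ while reading $B$.

Suppose that $(X,Y)$, $(X,Y')$, $(X',Y)$ and $(X',Y')$ all lie in $\mathcal G$. The four outputs, taken with signs $+,-,-,+$, sum to zero. Therefore

$$|(X-X')(Y-Y')^T|_2\le\frac kn\cdot4\Delta\le an.$$

By two applications of the Cauchy-Schwarz inequality, such quadruples have density at least $\mu^4$. Lemma 1 gives $\mu^4\le Ce^{-cnk}$, and so $rS=\Omega(nk)$. $\diamond$

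This proof also applies if a position may be written many times and the values written there are added.

## 3 The algorithms for paired order

We treat a slightly more general problem. A $2b\times d$ matrix $Z$ arrives column by column, where $b\le n$, $d\le n^{O(1)}$, and each row has squared length at most $n$. For a $2b\times2b$ matrix $M$, let $\overline M$ be its upper right $b\times b$ block. We want to approximate $\overline{ZZ^T}$.

We start from Frequent Directions [13, 9] with a parameter $\ell$, applied to a stacked matrix as in [21].

- Set $F=0$.
- **for** $t=1$ **to** $\lceil d/\ell\rceil$
  - Let $Z_t$ consist of the next $\ell$ columns, or all that remain. Set $G=F+Z_tZ_t^T$.
  - Let $\delta_t$ be the $\ell$-th largest eigenvalue of $G$, or $0$ if $\ell>2b$.
  - Obtain $R_t$ from $G$ by replacing each eigenvalue $\lambda$ by $\min(\lambda,\delta_t)$. Set $F=G-R_t$.

These matrices have rank at most $2\ell$ and are kept in factored form, using $O(b\ell)$ numbers. From now on $F$ denotes the final value. We describe the algorithms in exact arithmetic, and show in the Appendix that $O(\log n)$ bits per number suffice.

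**Lemma 2** *Let $\Lambda=2bn/\ell$. Then $ZZ^T=F+\sum_tR_t$, $\ \sum_t\delta_t\le\Lambda$, and $|F_{ij}|\le n$. Moreover, for every $i$,*

$$\sum_{t:\ \delta_t>0}\frac{(R_t^2)_{ii}}{\delta_t}\le n.$$

**Proof:** The identity follows by telescoping. The matrices $F$ and $R_t$ are positive semidefinite, and $F_{ii}+\sum_t(R_t)_{ii}\le n$. This bounds the entries of $F$. Since $\mathrm{Tr}\,R_t\ge\ell\delta_t$, it also gives $\ell\sum_t\delta_t\le2bn$. The last claim follows from $R_t^2\preceq\delta_tR_t$. $\diamond$

Partition the $b\times b$ positions into $b$ *diagonals* according to the value of $j-i$ modulo $b$. Fix $0<\phi\le1$ and put

$$q_t=\phi\,\delta_t/\Lambda\quad(t\ge1),\qquad q_0=1-\sum_{t\ge1}q_t\ge1-\phi.$$

Each diagonal is independently assigned to step $t$ with probability $q_t$, and to the end of the pass with probability $q_0$. To do this online, store a uniform number in $[0,1)$ for each diagonal. Assign the diagonal to the first step at which $q_1+\dots+q_t$ exceeds its number.

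Define $W_{ij}=(\overline{R_t})_{ij}/q_t$ if $(i,j)$ is assigned to step $t$, and $W_{ij}=0$ if it is assigned to the end.

**Lemma 3** *We have $EW=\overline{ZZ^T}-\overline F$. Each row and each column of $W$ has expected squared length at most $2bn^2/(\ell\phi)$.*

**Proof:** Since $R_t=0$ when $q_t=0$, we have $EW=\sum_t\overline{R_t}$. By Lemma 2, row $i$ has expected squared length at most $\sum_{t\ge1:\,q_t>0}(R_t^2)_{ii}/q_t\le\Lambda n/\phi$. For column $j$, use the index $b+j$ in place of $i$. $\diamond$

Some entries of $W$ may be very large. Set

$$v=\frac{\Delta}{21\sqrt{\ln n}},\qquad\theta=\frac{\Delta}{21\ln n},\qquad s'=\lceil882\,s\ln n\rceil,$$

so that $2n^3/s'\le v^2$. For a matrix $M$, let $[M]$ be obtained by replacing each entry of absolute value above $\theta$ by zero.

We use the matrix Bernstein inequality [19, Theorem 1.6]. Let $N_p$ be independent mean-zero $n\times n$ matrices with $|N_p|_2\le L$. If both $\sum_pE(N_pN_p^T)$ and $\sum_pE(N_p^TN_p)$ have 2-norm at most $v^2$, then

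$$\mathrm{Prob}\Big(\Big|\sum_pN_p\Big|_2\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{v^2+Lx/3}\Big).$$

**Lemma 4** *Let the positions of a random $n\times n$ matrix $M$ be partitioned into mutually independent classes, each with at most one position in any row or column. Suppose that each row and column has expected squared length at most $v^2$. Then $|[M]-EM|_2\le\Delta/3$ with probability at least $1-1/n$.*

**Proof:** Entry $(i,j)$ of $EM-E[M]$ has absolute value at most $E(M_{ij}^2)/\theta$. So the absolute row and column sums of this matrix, and hence its 2-norm, are at most $v^2/\theta=\Delta/21$.

Write $[M]-E[M]=\sum_pN_p$, with one term for each class. Then $|N_p|_2\le2\theta$. The matrices $N_pN_p^T$ and $N_p^TN_p$ are diagonal, so the two variance sums have 2-norm at most $v^2$. With $x=6\Delta/21$, the Bernstein bound is $2n\cdot n^{-18/5}\le1/n$. $\diamond$

**Proof of the upper bounds in Theorem 2:**

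*Two passes.* Take $Z$ as in (1), with $b=n$, $\ell=s'$ and $\phi=1$.

- In the first pass, compute $F$ and keep it.
- In the second pass, run Frequent Directions again. At each step, and at the end, write $\overline F_{ij}+[W]_{ij}$ on the diagonals assigned to that moment.

The error is $[W]-EW$. By Lemmas 3 and 4, its 2-norm is at most $\Delta/3$ with probability at least $1-1/n$. The space is $\tilde O(ns)$. The decompositions take $\tilde O(\ell n^2)$ time in total, and each output entry takes $O(\ell)$ operations.

*More passes.* Let $b$ be the smallest power of two with $2(n/b)^2\le r$, so that $b=O(n/\sqrt r)$. Apply the two-pass procedure to each $b\times b$ block of $AB$ in turn, with the same $\ell$ and $\theta$ and with fresh random numbers. Assemble the matrices $W$ into one $n\times n$ matrix. Its rows and columns have expected squared length at most $(n/b)\cdot2bn^2/s'\le v^2$. So Lemma 4 applies, the classes being the diagonals of the blocks. The space is $\tilde O(bs)$. Alternatively, each block can be computed exactly in space $\tilde O(b^2)$.

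*One pass.* If $s>n^{1/3}$, take $b=n$ and $\ell=\lceil6\sqrt{ns}\rceil$, and output $\overline F$. The error is at most $\Lambda\le\Delta/3$. Otherwise take $b=n$, $\ell=(s')^2$ and $\phi=1/s'$.

- At each step, write $[W]_{ij}$ on the diagonals assigned to it.
- At the end, write $\overline F_{ij}/q_0$ on the remaining diagonals.

Let $W'$ hold the values written at the end, with zeros elsewhere. Then

$$P-AB=([W]-EW)+(W'-\overline F).$$

Lemma 4 applies to $W$ because $\ell\phi=s'$. The entries of $W'-\overline F$ have mean zero and variance at most $n^2(1-q_0)/q_0\le2\phi n^2$. Their absolute values are at most $n$, and $n\le\theta$ since $s\le n^{1/3}$. As $2\phi n^3\le v^2$, Lemma 4 also applies to $W'-\overline F$, with no entry replaced. The error is at most $2\Delta/3$ with probability at least $1-2/n$. $\diamond$

## 4 An algorithm for arbitrary order

We replace the matrix $Z$ of (1) by a matrix with only $\tilde O(\sqrt{ns})$ columns. The new matrix is too large to store. However, its columns can be generated from the input and a square matrix with $\tilde O(ns)$ entries, which just fits in linear space.

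Let $\lambda=\Delta/3$ and $k=\lceil16(2n^2/\lambda+1)\ln n\rceil=O(\sqrt{ns}\log n)$.

- Pick $k$ rows of $Z$ independently and uniformly. They form a $k\times n$ matrix $V$.
- Compute $\Gamma=(VV^T+I)^{-1/2}$.
- Run the two-pass algorithm of section 3 on $\hat Z=ZV^T\Gamma$.

The next lemma is the usual analysis of the Nyström approximation; see, for example, Bach [3]. It uses the matrix Chernoff bound [19, Theorem 1.1] in the following form. If independent $n\times n$ matrices satisfy $0\preceq N_t\preceq LI$ and $\sum_tEN_t=I$, then $\sum_tN_t\succeq I/2$ except with probability $ne^{-1/(8L)}$.

**Lemma 5** *The rows of $\hat Z$ have squared length at most $n$. With probability at least $1-1/n$, $|ZZ^T-\hat Z\hat Z^T|_2\le\lambda$.*

**Proof:** We have

$$ZZ^T-\hat Z\hat Z^T=Z(V^TV+I)^{-1}Z^T\succeq0,$$

which gives the first claim. Let $y_t^T$ be row $t$ of $V$, let $M=Z^TZ+\lambda I$, and put

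$$N_t=\tfrac1kM^{-1/2}(2n\,y_ty_t^T+\lambda I)M^{-1/2}.$$

Then $\sum_tEN_t=I$ and $|N_t|_2\le(2n^2+\lambda)/(k\lambda)\le1/(16\ln n)$. So, with probability at least $1-1/n$,

$$Z^TZ\preceq\frac{4n}{k}V^TV+\lambda I\preceq\lambda(V^TV+I).$$

This gives the second claim. $\diamond$

**Proof of the upper bound in Theorem 1:** By Lemma 5 and section 3, the error is at most $2\Delta/3$ with probability at least $1-2/n$.

Suppose that $r\ge6$. Put $g=\lfloor r/6\rfloor$ and $w=\lceil k/g\rceil$. One pass loads $w$ rows of $V$, and another accumulates their inner products with all rows of $V$. Thus $2g$ passes give $VV^T$, and hence $\Gamma$.

If $\Gamma'$ consists of $w$ columns of $\Gamma$, one pass gives $V^T\Gamma'$ and another gives $Z(V^T\Gamma')$. Thus $2g$ passes simulate one pass over the columns of $\hat Z$. Every pass computes a linear function of the input, so the order of the list is irrelevant.

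In all we use at most $6g\le r$ passes and space

$$\tilde O(nw+k^2+ns)=\tilde O(n\sqrt{ns}/r+ns).$$

If $2\le r<6$, store $V$ in the first pass and $ZV^T$ in the second. Then output $\overline{\hat Z\hat Z^T}$. $\diamond$

## 5 Lower bounds for paired order

For powers of two $k\le m$, let $H_{m,k}$ be the $m\times k$ matrix obtained by stacking copies of a $k\times k$ Hadamard matrix. Thus $H_{m,k}^TH_{m,k}=mI$.

We cut the list into two halves, each with $n/2$ column-row pairs. For $X,Y\in\{\pm1\}^{n\times k}$, a half *encodes* $(X,Y)$ if it consists of $n/(2k)$ copies of the columns of $X$, paired with the rows of $Y^T$. It then contributes $\frac n{2k}XY^T$ to the product. A successful run satisfies

$$\|P-AB\|_F\le\sqrt n\,\Delta=n^2/\sqrt s. \tag{2}$$

We take $s_0=3072$. We will need a small ball inequality and a consequence of concentration on the cube.

**(C)** [17, Corollary 2.4] For a fixed nonzero matrix $L$, a fixed vector $y$ and a uniform sign vector $x$,

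$$\mathrm{Prob}\big(|Lx-y|<\tfrac12\|L\|_F\big)\le2\exp\big(-c\|L\|_F^2/|L|_2^2\big).$$

**Lemma 6** *Let $\mathcal F_1,\dots,\mathcal F_T\subseteq\{\pm1\}^N$ have densities $\mu_t$ with $\prod_t\mu_t\ge e^{-TN/128}$. Then there are $x_t,x_t'\in\mathcal F_t$ with*

$$\Big|\sum_t(x_t-x_t')\Big|\ge\tfrac74T\sqrt N.$$

**Proof:** Let $\sigma$ be a uniform sign vector, and let $d_t(\sigma)$ be its Hamming distance from $\mathcal F_t$. The bounded differences inequality [15] gives $\mathrm{Prob}(d_t\le Ed_t-u)\le e^{-2u^2/N}$. Taking $u=Ed_t$ yields $Ed_t\le\sqrt{(N/2)\ln(1/\mu_t)}$. By the Cauchy-Schwarz inequality, $\sum_tEd_t\le TN/16$.

So some $\sigma$ has $\sum_t(d_t(\sigma)+d_t(-\sigma))\le TN/8$. Let $x_t$ and $x_t'$ be points of $\mathcal F_t$ nearest to $\sigma$ and $-\sigma$. Then $\langle\sum_t(x_t-x_t'),\sigma\rangle\ge2TN-TN/4$, and $|\sigma|=\sqrt N$. $\diamond$

### 5.1 One pass

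The algorithm can write only a few entries before it has seen the second half. We will find two first halves that it confuses, and whose difference is too evenly spread for these few entries to account for.

**Lemma 7** *If $s\ge s_0$ and $r=1$, an accurate algorithm has $S=\Omega(n\min(s^2,\sqrt{ns}))$.*

**Proof:** Let $k$ be the largest power of two not exceeding $\min((s/3072)^2,\sqrt{ns}/8)$, and put $N=nk$. The first half encodes $(X,H_{n,k})$, with $X$ uniform. In the second half, all entries of $A$ equal $1$ and all entries of $B$ equal $\epsilon\in\{\pm1\}$. So

$$AB=\frac n{2k}XH_{n,k}^T+\epsilon\,\frac n2\mathbf 1\mathbf 1^T.$$

Fix the random bits so that at least a third of the matrices $X$ succeed for both values of $\epsilon$. Call these $X$ good.

For a good $X$, let $\mathcal E$ be the set of positions written during the first half. Let $Q(X)$ hold their values, with zeros elsewhere. Neither depends on $\epsilon$. The two products differ by $n$ in every entry, so (2) gives $n\sqrt{|\mathcal E|}\le2n^2/\sqrt s$, that is, $|\mathcal E|\le4n^2/s$. Using (2) again, together with $|(AB)_{ij}|\le n$,

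$$\sum_{i,j}|Q(X)_{ij}|\le n|\mathcal E|+\sqrt{|\mathcal E|}\,\frac{n^2}{\sqrt s}\le\frac{6n^3}{s}. \tag{3}$$

Round the entries of $XH_{k,k}^T/(64\sqrt k)$ towards zero, and call the resulting integer matrix the *pattern* of $X$. Put $\gamma=64^{-2}$. The squares of the entries of a pattern sum to at most $\gamma N$, and hence so do their absolute values. The number of patterns is therefore at most

$$\gamma^{-\gamma N}\sum_{z\in\mathbb Z^N}\gamma^{|z_1|+\dots+|z_N|}=\gamma^{-\gamma N}\Big(\frac{1+\gamma}{1-\gamma}\Big)^N\le e^{N/256}.$$

Suppose that $3\cdot2^S\le e^{N/256}$. Then there is a set of good matrices, of density at least $e^{-N/128}$, that share one pattern and one state at the midpoint. By Lemma 6 with $T=1$, it contains $X,X'$ with $\|X-X'\|_F^2\ge3N$. The matrix $D=(X-X')H_{n,k}^T$ satisfies

$$\|D\|_F^2\ge3n^2k,\qquad\|D\|_*\le\|X-X'\|_F\|H_{n,k}\|_F\le2nk,\qquad|D_{ij}|\le128\sqrt k.$$

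The last bound holds because the patterns agree.

For $\epsilon=1$, the runs on $X$ and $X'$ write the same output in the second half. Hence

$$\Big|\frac n{2k}D-\big(Q(X)-Q(X')\big)\Big|_2\le2\Delta.$$

Taking the inner product with $D$ and using (3),

$$\frac32n^3\le\frac n{2k}\|D\|_F^2\le2\Delta\cdot2nk+128\sqrt k\cdot\frac{12n^3}{s}=n^3\Big(\frac{4k}{\sqrt{ns}}+\frac{1536\sqrt k}{s}\Big)\le n^3.$$

This is a contradiction, so $S=\Omega(N)$. $\diamond$

### 5.2 Many passes

Here we take a union bound over the initial state of a phase, following Borodin and Cook [5]. The division into heavy and light rows is standard in lower bounds for exact multiplication; see [1].

Call $Y\in\{\pm1\}^{n\times k}$ *spread* if, for every $j\ge1$, every submatrix formed by $j$ of its rows has squared 2-norm at most $C(k+j\ln n)$. Apply (B) with $t^2=2j\ln n$ and take a union bound. For a suitable $C$, a uniform $Y$ is then spread with probability $1-O(1/n)$.

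**Lemma 8** *Fix a nonempty set $\mathcal E$ of positions and numbers $Q_{ij}$. Let $X,Y\in\{\pm1\}^{n\times k}$ be independent and uniform. The probability that both are spread and*

$$\sum_{(i,j)\in\mathcal E}\big((XY^T)_{ij}-Q_{ij}\big)^2\le\frac{k|\mathcal E|}{16}$$

*is at most $2\exp\big(-c\min(|\mathcal E|,\ k\sqrt{|\mathcal E|}/\ln n)\big)$.*

**Proof:** Let $h=\sqrt{|\mathcal E|}$. At most $h$ rows contain more than $h$ positions of $\mathcal E$. So $\mathcal E$ is the union of a set with at most $h$ positions per row and a set with at most $h$ positions per column. By the symmetry between $X$ and $Y$, we may assume that the first set, $\mathcal E_1$, has at least $|\mathcal E|/2$ elements.

Fix a spread $Y$, and let $L$ be the linear map that takes $X$ to the entries of $XY^T$ on $\mathcal E_1$. It is block diagonal, and each block consists of at most $h$ rows of $Y$. Thus

$$\|L\|_F^2\ge k|\mathcal E|/2,\qquad|L|_2^2\le C(k+h\ln n).$$

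Now apply (C). $\diamond$

**Proof of the lower bounds in Theorem 2:** Lemma 7 covers $r=1$. For $r\ge2$, let $k$ be the largest power of two not exceeding $s/128$. Let the halves encode independent uniform pairs $(X_1,Y_1)$ and $(X_2,Y_2)$. Fix the random bits so that the success probability is at least $2/3$.

Call a phase long if it writes at least $n^2/(4r)$ positions. In a successful run the long phases together write at least $n^2/2$ positions. By (2), one of them has mean squared error at most $2n^2/s$. After all entries are divided by $n/(2k)$, this becomes $8k^2/s\le k/16$.

Now fix a phase, a candidate for its initial state, and the half that it reads. These determine the positions and values that it writes, while the other half is still uniform. Subtract the known half's contribution from the values, rescale, and apply Lemma 8 if the phase is long. A union bound over phases and states gives

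$$\frac23-O(1/n)\le2r\cdot2^S\cdot2\exp\Big(-c\min\Big(\frac{n^2}r,\frac{ns}{\sqrt r\ln n}\Big)\Big).$$

The claim follows because $\log_2r\le2S$. $\diamond$

## 6 Row-by-row output and deterministic algorithms

**Proof of Theorem 3, part 1:** Let $h$ be the largest power of two not exceeding $n/(2r)$, and let $k$ be the largest power of two not exceeding $\min(h,\sqrt{hs}/8)$. Let the halves encode $(H_{n,k},Y_1)$ and $(H_{n,k},Y_2)$, with $Y_1,Y_2$ independent and uniform. Fix the random bits as before.

Divide the rows into $n/h\ge2r$ strips of $h$ consecutive rows. There are only $2r-1$ boundaries between phases. So in a successful run some strip $P'$ of the output is written within a single phase, and

$$\Big|P'-\frac n{2k}H_{h,k}(Y_1+Y_2)^T\Big|_2\le\Delta.$$

Put $Q=\frac{2k}{nh}H_{h,k}^TP'$. Then

$$\|Q-(Y_1+Y_2)^T\|_F\le\sqrt k\cdot\frac{2k\Delta}{n\sqrt h}\le\frac{\sqrt{nk}}4.$$

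Given the phase, its initial state and the strip, $Q$ depends on only one of $Y_1,Y_2$. By (C) with $L$ the identity, the other satisfies this inequality with probability at most $2e^{-cnk}$. Hence $2/3\le2r\cdot2^S\cdot n\cdot2e^{-cnk}$, and $S=\Omega(nk)$. $\diamond$

**Proof of Theorem 3, part 2:** Let $m$ be the largest power of two not exceeding $n/(C_1\log_2n)$, for a large constant $C_1$. Let $k$ be the largest power of two not exceeding $(m/4)\sqrt{s/n}$.

Only the first $m$ rows of $A$ and the first $m$ columns of $B$ will be nonzero. Cut the list into $T=n/k$ pieces. Piece $t$ pairs the columns of a matrix $X_t\in\{\pm1\}^{m\times k}$ with the rows of $H_{m,k}^T$. The upper left $m\times m$ block of the product is $(\sum_tX_t)H_{m,k}^T$.

The *record* of a run lists the initial states of all $rT$ phases. For each position of this block, it also lists the piece being read when the position is written, and the written value rounded to the nearest integer. Since $|P_{ij}|\le n+\Delta$, a record has $rTS+O(m^2\log n)$ bits.

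Whether piece $t$ behaves as a given record says depends only on $X_t$. So the inputs with a given record form a product $\mathcal F_1\times\dots\times\mathcal F_T$.

Suppose that $rS\le mk/256$. If $C_1$ is large enough, a record has at most $nm/128=Tmk/128$ bits. So one of these products satisfies the hypothesis of Lemma 6 with $N=mk$. We get two inputs with the same record for which $D=\sum_t(X_t-X_t')$ has $\|D\|_F\ge T\sqrt{mk}$. The blocks of their products differ in 2-norm by

$$|DH_{m,k}^T|_2=\sqrt m\,|D|_2\ge Tm=\frac{nm}k\ge4\Delta.$$

The blocks of their outputs differ by at most $1$ in each entry, hence by at most $m\le\Delta$ in 2-norm. The two runs cannot both succeed. Therefore $rS>mk/256=\Omega(n\sqrt{ns}/\log^2n)$. $\diamond$

## 7 Remaining gaps and open problems

For paired order and $s\ge s_0$, our bounds match up to polylogarithmic factors for every $r\le n^2$. The two-pass algorithm stores $O(sn\log n)$ numbers, and we do not know whether $O(sn)$ numbers suffice.

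For arbitrary order, the bounds match up to polylogarithmic factors when $2\le r\le\sqrt{n/s}$. Below linear space, the lower bounds of Theorems 1 and 2 still apply, but the matrix $\Gamma$ of section 4 no longer fits in RAM. We have not determined the trade-off in that range. The algorithm of section 4 also spends $\tilde O(n^{5/2}\sqrt s)$ operations on forming $\hat Z$, which is more than the $O(sn^2)$ of [7].

Finally, a deterministic algorithm needs $\tilde\Omega(\sqrt{n/s})$ passes in linear space even for paired order, while exact multiplication uses $O(n/s)$. Closing this gap is open.

## Appendix

We explain why numbers of $O(\log n)$ bits suffice in sections 3 and 4. Let $\eta=n^{-C_2}$ for a large integer constant $C_2$. The matrices that we decompose have polynomially bounded dimensions and entries. A backward stable singular value decomposition [10, 2], run with $O(\log n)$-bit numbers, therefore returns to within $\eta$ the decomposition of a matrix within $\eta$ of its input. Its space is proportional to the size of that input.

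In each step of Frequent Directions we decompose the factor of $G$. We store $F$ and $R_t$ in the form $KK^T$, so they are exactly positive semidefinite. We round $\delta_t$ up so that $R_t\preceq\delta_tI$. The relations

$$F_{\rm old}+Z_tZ_t^T=F_{\rm new}+R_t,\qquad\mathrm{Tr}\,R_t\ge\ell\delta_t$$

then hold to within $n^{O(1)}\eta$ for the matrices actually computed. Lemma 2 comes from summing these relations over $t$. Hence the errors only add up, and its conclusions hold to within $n^{O(1)}\eta$. The computation is deterministic, so the second pass reproduces the first.

Round each $q_t$, $t\ge1$, up to a positive multiple of $\eta$, and use the rounded value both for sampling and for scaling. Each diagonal then needs $O(\log n)$ random bits. We still have $EW=\sum_t\overline{R_t}$, and the rounding does not increase the second moments. Doubling $\Lambda$ keeps $\sum_{t\ge1}q_t\le\phi$, and multiplying $s'$ by $4$ restores the hypotheses of Lemma 4.

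In section 4, the eigenvalues of $VV^T+I$ lie in $[1,n^{O(1)}]$. So $\Gamma$ and $\hat Z$ are computed to within $n^{O(1)}\eta$. Each algorithm was shown to have error at most $2\Delta/3$, and the remaining $\Delta/3$ covers all rounding errors.
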